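# A direct convergence proof for inexact augmented Lagrangian methods with cone constraints in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Gárciga Otero proposed two inexact augmented Lagrangian methods for differentiable convex problems in a reflexive Banach space, with cone constraints taking values in uniformly convex and uniformly smooth spaces. Their main theorem assumes a KKT-pair, bounded regularization parameters and standard conditions on the primal regularizing function. It states that the iterates are bounded and that their weak accumulation points are optimal pairs. Under further weak continuity hypotheses, the whole sequence converges weakly. We give a short, self-contained proof of this theorem, with no added hypotheses. The proof rests on a bound for the Lagrangian gap, covers both methods together, and uses no monotone operator theory.

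**Keywords:** Augmented Lagrangian, cone constraints, Bregman distance, relative errors.

**Mathematics Subject Classification:** 90C25, 90C48, 65K05.

## 1 Introduction

The problem under study is

$$\min\ g(x)\quad\text{s.t.}\quad -G(x)\in K, \tag{1}$$

where $g:B_0\to\mathbb R$ is convex, $G:B_0\to B$ is convex with respect to a closed convex cone $K\subset B$, both are Fréchet differentiable, and $B_0$, $B$ are real reflexive Banach spaces.

Multiplier methods go back to [6] and [13]. In finite dimension, Rockafellar [15] added a primal regularizing term and identified the resulting iteration with the proximal point method for the saddle-point operator of the Lagrangian. Cone constraints in a Hilbert space were treated in [18], and pointwise constraints in $\mathcal L^p$ in [1]. Solodov and Svaiter showed that proximal subproblems may be solved with a constant relative error, provided that each is followed by a projection [16] or an extragradient step [17]. Finite dimensional multiplier methods based on these two corrections appear in [7], and a different relative criterion in [5].

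Iusem and Gárciga Otero carried both corrections to Banach spaces in [8], and applied them to (1) in [9], obtaining Algorithms I and II below. The main result of [9], its Theorem 6, is proved by a reduction. The saddle-point operator is maximal monotone by [14]. Each algorithm is shown to be an instance of an abstract proximal method for this operator. The primal-dual regularizing function is shown to be admissible, by results of [8]. Finally, a convergence theorem of [8] is invoked for each of the two abstract methods. Recent work in finite dimension also obtains convergence of the iterates through maximal monotonicity [10].

In this paper we prove Theorem 6 of [9] without the reduction (Theorem 2 below). At step $k$, either algorithm determines a trial pair $\tilde z^k=(\tilde x^k,\tilde y^k)$ and a residual $v^k$, which bound the gap of the Lagrangian $L$:

$$L(\tilde x^k,y)-L(x,\tilde y^k)\le\langle v^k,\tilde z^k-(x,y)\rangle\qquad(x\in B_0,\ y\in K^*).$$

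When $(x,y)$ is a saddle point, this inequality gives descent of the Bregman distance, by one computation for both algorithms. When $(x,y)$ is arbitrary, its left hand side is convex and continuous in $\tilde z^k$, so the inequality passes to weak limits and shows that they are saddle points. Apart from elementary convex analysis, we quote only textbook properties of duality mappings.

The individual devices have precedents. Descent of the Bregman distance is the mechanism of [16], [17] and [8], and Lemma 2 condenses estimates of the kind used in [8]. Gap inequalities are customary in the study of averaged iterates, e.g. in [11] and [10]. Uniqueness of the weak limit follows Opial's argument [12]. Our contribution is to arrange these ideas so that the intermediate theory is no longer needed.

## 2 Preliminary results

For a convex and Fréchet differentiable function $\varphi$ on a Banach space, the *Bregman distance* and the *modulus of total convexity* are

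$$D_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\varphi'(b),a-b\rangle,\qquad \nu_\varphi(b,t)=\inf_{\|a-b\|=t}D_\varphi(a,b).$$

The function $D_\varphi(\cdot,b)$ is convex, nonnegative and zero at $b$. Expanding the definition gives the four-point identity of [17]:

$$\langle\varphi'(a)-\varphi'(b),p-w\rangle=D_\varphi(w,a)-D_\varphi(w,b)-D_\varphi(p,a)+D_\varphi(p,b). \tag{2}$$

In particular,

$$\langle\varphi'(a)-\varphi'(b),a-b\rangle=D_\varphi(a,b)+D_\varphi(b,a). \tag{3}$$

Throughout, $B_0$ is a real reflexive Banach space and $B_1,\dots,B_m$ are uniformly convex and uniformly smooth real Banach spaces. Each $K_j\subset B_j$ is a nonempty closed convex cone. We put $B=\prod_{j=1}^mB_j$, $K=\prod_{j=1}^mK_j$ and $K^*=\{y\in B^*:\langle y,u\rangle\ge0\ \ \forall u\in K\}$. Given $r_j\in(1,\infty)$ and $s_j=r_j/(r_j-1)$, define

$$h(y)=\sum_{j=1}^m\frac1{r_j}\|y_j\|^{r_j}\quad(y\in B^*),\qquad \psi(u)=\sum_{j=1}^m\frac1{s_j}\|u_j\|^{s_j}\quad(u\in B).$$

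The components of $h'$ and $\psi'$ are duality mappings. We take the following standard facts from [3], Chapters I–II, and [19], Section 3.7.

(J) The functions $h$ and $\psi$ are Fenchel conjugates of each other and are Fréchet differentiable. Their derivatives are mutually inverse and uniformly continuous on bounded sets. Also, $\|h'(y)_j\|=\|y_j\|^{r_j-1}$ and $\langle y_j,h'(y)_j\rangle=\|y_j\|^{r_j}$.

The primal regularizing function $f:B_0\to\mathbb R$ is strictly convex and Fréchet differentiable. The conditions imposed on it in [9] are:

H1: For each $x\in B_0$, the function $D_f(x,\cdot)$ has bounded level sets.

H2: $\inf_{x\in C}\nu_f(x,t)>0$ whenever $C\subset B_0$ is bounded and $t>0$.

H3: $f'$ is uniformly continuous on bounded sets.

H4: $f'$ is surjective.

H5: $f'$ is weak-to-weak$^*$ continuous.

On $Z=B_0\times B^*$, whose dual is $B_0^*\times B$, we set $F(x,y)=f(x)+h(y)$. Any product norm with $\|x\|\le\|(x,y)\|$ may be used on $Z$.

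**Proposition 1.** *If $f$ satisfies H1–H3, then*

*i) $F'$ is uniformly continuous and bounded on bounded sets,*

*ii) $D_F(w,\cdot)$ has bounded level sets for each $w\in Z$,*

*iii) if $\{b^k\}$ is bounded and $D_F(a^k,b^k)\to0$, then $a^k-b^k\to0$. In particular, $D_F(a,b)>0$ when $a\ne b$.*

**Proof.** Item (i) follows from H3 and (J), since a uniformly continuous map on a ball is bounded. As $D_F$ is the sum of the nonnegative terms $D_f$ and $D_h$, we may check (ii) and (iii) for $f$ and $h$ separately.

For $f$, item (ii) is H1. Item (iii) follows from H2, because convexity of $D_f(\cdot,b)$ gives $D_f(a,b)\ge\nu_f(b,t)$ whenever $\|a-b\|\ge t$.

For $h$, item (ii) follows from the bound $D_h(a,b)\ge\sum_j\|b_j\|^{r_j-1}(\|b_j\|/s_j-\|a_j\|)$, which is immediate from (J). For (iii), let $u=h'(b)$, so that $b=\psi'(u)$, and take $\xi\in B$. Subtract $\langle b,u\rangle=h(b)+\psi(u)$ from Fenchel's inequality $\langle a,u+\xi\rangle\le h(a)+\psi(u+\xi)$. Rearranging and using (3), we get

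$$\langle a-b,\xi\rangle\le D_h(a,b)+D_\psi(u+\xi,u)\le D_h(a,b)+\|\psi'(u+\xi)-\psi'(u)\|\,\|\xi\|.$$

If $b$ ranges over a bounded set, so does $u$. Given $\varepsilon>0$, (J) then provides $t>0$ such that $\|\psi'(u+\xi)-\psi'(u)\|\le\varepsilon$ for all these $u$ and all $\|\xi\|\le t$. The supremum over such $\xi$ gives $\|a-b\|\le t^{-1}D_h(a,b)+\varepsilon$, which proves (iii). □

For $u\in B$, let $P(u)$ be the vector whose $j$-th component is the nearest point to $u_j$ in $-K_j$. Thus $P(u)$ attains the minimum in

$$\theta(u)=\min_{c\in-K}\psi(u-c)=\sum_{j=1}^m\frac1{s_j}d(u_j,-K_j)^{s_j}.$$

The next result is a Moreau-type decomposition (cf. [4]), proved by the usual argument for infimal convolutions.

**Proposition 2.** *Let $u\in B$ and $\eta=\psi'(u-P(u))$. Then $\eta\in K^*$, $\langle\eta,P(u)\rangle=0$, and $\theta$ is Fréchet differentiable at $u$ with $\theta'(u)=\eta$.*

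**Proof.** The optimality condition for $P(u)$ reads $\langle\eta,c-P(u)\rangle\le0$ for all $c\in-K$. The choices $c=0$ and $c=2P(u)$ give $\langle\eta,P(u)\rangle=0$, and hence $\eta\in K^*$. By convexity of $\psi$, for $\xi\in B$ and $c\in-K$,

$$\psi(u+\xi-c)\ge\theta(u)+\langle\eta,\xi+P(u)-c\rangle\ge\theta(u)+\langle\eta,\xi\rangle.$$

Therefore

$$\theta(u)+\langle\eta,\xi\rangle\le\theta(u+\xi)\le\psi(u-P(u)+\xi)=\theta(u)+\langle\eta,\xi\rangle+o(\|\xi\|).\qquad\square$$

## 3 The cone-constrained problem and the two methods

From now on, $g$ and $G=(G_1,\dots,G_m):B_0\to B$ satisfy:

(A1) $g$ is convex, and $\alpha G(x)+(1-\alpha)G(x')-G(\alpha x+(1-\alpha)x')\in K$ for all $x,x'\in B_0$ and $\alpha\in[0,1]$.

(A2) $g$ and $G$ are Fréchet differentiable.

The *Lagrangian* is $L(x,y)=g(x)+\langle y,G(x)\rangle$. By (A1), $L(\cdot,y)$ is convex for $y\in K^*$. The dual of (1) consists of maximizing $\Phi(y)=\inf_xL(x,y)$ over $K^*$.

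### 3.1 Some facts on duality

A pair $(\bar x,\bar y)$ is *optimal* if $\bar x$ solves (1) and $\bar y$ solves the dual. It is a *KKT-pair* if $-G(\bar x)\in K$, $\bar y\in K^*$, $L'_x(\bar x,\bar y)=0$ and $\langle\bar y,G(\bar x)\rangle=0$. We shall work with the set of saddle points

$$S=\{(\bar x,\bar y)\in B_0\times K^*:\ L(\bar x,y)\le L(x,\bar y)\ \text{ for all }(x,y)\in B_0\times K^*\}.$$

**Proposition 3.** *Every KKT-pair belongs to $S$, and every element of $S$ is an optimal pair.*

**Proof.** For a KKT-pair, $\bar x$ minimizes the convex function $L(\cdot,\bar y)$. Hence $L(\bar x,y)\le g(\bar x)=L(\bar x,\bar y)\le L(x,\bar y)$ for all $(x,y)\in B_0\times K^*$.

If $(\bar x,\bar y)\in S$, then $g(\bar x)+\langle y,G(\bar x)\rangle\le\Phi(\bar y)<\infty$ for all $y\in K^*$. Since $K^*$ is a cone, $\langle y,G(\bar x)\rangle\le0$ on $K^*$, and so $-G(\bar x)\in K$ by the separation theorem. Taking $y=0$ gives $g(\bar x)\le\Phi(\bar y)$. As $\Phi(y)\le L(x,y)\le g(x)$ for all feasible $x$ and all $y\in K^*$, the pair is optimal. □

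### 3.2 The augmented Lagrangians

For $\rho>0$, put $M(x,y,\rho)=h'(y)+\rho^{-1}G(x)$. The *augmented* and *doubly augmented Lagrangians* of [9] are

$$\bar L(x,y,\rho)=g(x)+\rho\,\theta(M(x,y,\rho)),\qquad \hat L(x,x',y,\rho)=\bar L(x,y,\rho)+\rho D_f(x,x').$$

Given an iterate $z^k=(x^k,y^k)\in Z$, a parameter $\lambda_k>0$ and a trial point $\tilde x^k\in B_0$, we write $M^k=M(\tilde x^k,y^k,\lambda_k)$ and

$$\tilde y^k=\psi'(M^k-P(M^k)),\qquad\tilde z^k=(\tilde x^k,\tilde y^k),$$

$$v^k=\big(\bar L'_x(\tilde x^k,y^k,\lambda_k),\ -G(\tilde x^k)+\lambda_kP(M^k)\big),\qquad H_k=\{z\in Z:\langle v^k,z-\tilde z^k\rangle=0\}.$$

In [9], the vector $\tilde y^k$ is denoted by $Q(\tilde x^k,y^k,\lambda_k)$.

### 3.3 The inexact methods

**Algorithm I.**

1. Fix $z^0\in Z$ and $\sigma\in[0,1]$.

2. At step $k$, select $\lambda_k>0$ and $\tilde x^k$ with

$$\|\hat L'_x(\tilde x^k,x^k,y^k,\lambda_k)\|\le\sigma\lambda_k\begin{cases}D_F(\tilde z^k,z^k)&\text{if }\|\tilde z^k-z^k\|<1,\\ \nu_F(z^k,1)&\text{otherwise.}\end{cases} \tag{4}$$

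3. Stop if $v^k=0$ or $\tilde z^k=z^k$. If not, let $z^{k+1}$ minimize $D_F(\cdot,z^k)$ over $H_k$.

**Algorithm II.**

1. Fix $z^0\in B_0\times K^*$ and $\sigma\in[0,1)$.

2. At step $k$, select $\lambda_k>0$ and $\tilde x^k$ such that $x^{k+1}=(f')^{-1}[f'(x^k)-\lambda_k^{-1}\bar L'_x(\tilde x^k,y^k,\lambda_k)]$ satisfies

$$D_f(\tilde x^k,x^{k+1})\le\sigma D_F(\tilde z^k,z^k). \tag{5}$$

3. Stop if $\tilde z^k=z^k$. If not, let $z^{k+1}=(x^{k+1},\tilde y^k)$.

The problem data enter the convergence analysis through the following lemma.

**Lemma 1.** *For either algorithm, $\tilde y^k\in K^*$ and*

*a) the second component of $v^k$ equals $\lambda_k[h'(y^k)-h'(\tilde y^k)]$,*

*b) for all $w=(x,y)\in B_0\times K^*$,*

$$L(\tilde x^k,y)-L(x,\tilde y^k)\le\langle v^k,\tilde z^k-w\rangle. \tag{6}$$

*In particular, $\langle v^k,\tilde z^k-w\rangle\ge0$ for all $w\in S$.*

**Proof.** Since $h'$ inverts $\psi'$, we have $h'(\tilde y^k)=h'(y^k)+\lambda_k^{-1}G(\tilde x^k)-P(M^k)$, which is (a).

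By Proposition 2 and the chain rule, $\tilde y^k\in K^*$ and $\bar L'_x(\tilde x^k,y^k,\lambda_k)=L'_x(\tilde x^k,\tilde y^k)$. Convexity of $L(\cdot,\tilde y^k)$ gives

$$L(\tilde x^k,\tilde y^k)-L(x,\tilde y^k)\le\langle\bar L'_x(\tilde x^k,y^k,\lambda_k),\tilde x^k-x\rangle.$$

Also, $\langle\tilde y^k,P(M^k)\rangle=0\ge\langle y,P(M^k)\rangle$, so that

$$L(\tilde x^k,y)-L(\tilde x^k,\tilde y^k)=\langle\tilde y^k-y,-G(\tilde x^k)\rangle\le\langle\tilde y^k-y,-G(\tilde x^k)+\lambda_kP(M^k)\rangle.$$

The sum of these two inequalities is (6). For $w\in S$, the left hand side of (6) is nonnegative by the definition of $S$. □

## 4 Convergence analysis of Algorithms I and II

We first replace the two cases of (4) by a single inequality. Let $\mu_k=\max\{1,\|\tilde z^k-z^k\|\}$ and define

$$\hat z^k=z^k+\mu_k^{-1}(\tilde z^k-z^k),\qquad e^k=\lambda_k^{-1}v^k-F'(z^k)+F'(\tilde z^k).$$

Thus $\hat z^k$ is $\tilde z^k$ pulled back radially to the unit ball around $z^k$.

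**Lemma 2.** *For Algorithm I, $\|e^k\|\le D_F(\hat z^k,z^k)$ and, for all $w\in Z$,*

$$\lambda_k^{-1}\langle v^k,\tilde z^k-w\rangle+D_F(w,\tilde z^k)\le D_F(w,z^k)+\|e^k\|\,\|w-z^k\|. \tag{7}$$

**Proof.** By Lemma 1(a), $e^k=(\lambda_k^{-1}\hat L'_x(\tilde x^k,x^k,y^k,\lambda_k),0)$. In the first case of (4) we have $\hat z^k=\tilde z^k$, and in the second $\|\hat z^k-z^k\|=1$. In both, $\|e^k\|\le D_F(\hat z^k,z^k)$. Convexity of $D_F(\cdot,z^k)$ then gives

$$\langle e^k,\tilde z^k-z^k\rangle\le\mu_kD_F(\hat z^k,z^k)\le D_F(\tilde z^k,z^k).$$

Identity (2), with $a=z^k$ and $b=p=\tilde z^k$, shows that the left hand side of (7) equals

$$D_F(w,z^k)-D_F(\tilde z^k,z^k)+\langle e^k,\tilde z^k-z^k\rangle+\langle e^k,z^k-w\rangle,$$

and (7) follows. □

Finite termination is settled at once.

**Theorem 1.** *If either algorithm stops at step $k$, then $\tilde z^k$ is an optimal pair.*

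**Proof.** By (6) and Proposition 3, it suffices to show that $v^k=0$, so we may assume that $\tilde z^k=z^k$. In Algorithm I, Lemma 2 gives $e^k=0$, and hence $v^k=0$. In Algorithm II, (5) and strict convexity of $f$ give $x^{k+1}=x^k$. The first component of $v^k$ then vanishes, and so does the second, by Lemma 1(a). □

We come to the main result, which is Theorem 6 of [9].

**Theorem 2.** *Let $B_0$ be reflexive, let $B_1,\dots,B_m$ be uniformly convex and uniformly smooth, and assume (A1)–(A2). Suppose that $f$ satisfies H1–H4, that $\lambda_k\le\bar\lambda$ for all $k$, and that a KKT-pair exists. Let $\{z^k\}$ be an infinite sequence generated by Algorithm I or by Algorithm II.*

*i) The sequence $\{z^k\}$ is bounded, and each of its weak accumulation points is an optimal pair.*

*ii) Suppose in addition that $f$ satisfies H5 and that, for each $j\in\{1,\dots,m\}$, either*

*a) $B_j=\mathcal L^{p_j}(\Omega)$ with $\Omega$ countable and $r_j=p_j/(p_j-1)$, or*

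*b) $B_j$ is a Hilbert space and $r_j=2$.*

*Then $\{z^k\}$ converges weakly to an optimal pair.*

**Proof.** *Step 1: descent.* We claim that in both algorithms

$$F'(z^k)-F'(z^{k+1})=t_kv^k\quad\text{for some }t_k\ge0. \tag{8}$$

In Algorithm II this holds with $t_k=\lambda_k^{-1}$, by Lemma 1(a). In Algorithm I, the optimality condition on the hyperplane $H_k$ gives (8) for some real $t_k$. Since $z^{k+1}\in H_k$,

$$t_k\langle v^k,z^k-\tilde z^k\rangle=\langle F'(z^k)-F'(z^{k+1}),z^k-z^{k+1}\rangle\ge0.$$

Inequality (7) with $w=z^k$ gives $\langle v^k,z^k-\tilde z^k\rangle\ge\lambda_kD_F(z^k,\tilde z^k)>0$. Hence $t_k\ge0$.

Choose $p^k=z^{k+1}$ in Algorithm I and $p^k=\tilde z^k$ in Algorithm II, and put $\delta_k=D_F(p^k,z^k)-D_F(p^k,z^{k+1})$. In Algorithm I, $\delta_k=D_F(z^{k+1},z^k)$. In Algorithm II, (5) says that $D_F(\tilde z^k,z^{k+1})\le\sigma D_F(\tilde z^k,z^k)$, so $\delta_k\ge(1-\sigma)D_F(\tilde z^k,z^k)$. In both cases $\delta_k\ge0$ and $p^k\in H_k$. For every $w\in S$, Lemma 1, (8) and (2) now give

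$$0\le t_k\langle v^k,\tilde z^k-w\rangle=t_k\langle v^k,p^k-w\rangle=D_F(w,z^k)-D_F(w,z^{k+1})-\delta_k. \tag{9}$$

Thus $\{D_F(w,z^k)\}$ is nonincreasing and convergent for each $w\in S$. Since $S\neq\emptyset$ by Proposition 3, it follows that $\delta_k\to0$, and $\{z^k\}$ is bounded by Proposition 1(ii).

*Step 2: $\tilde z^k-z^k\to0$ and $v^k\to0$.* In Algorithm II, both $D_F(\tilde z^k,z^k)$ and $D_F(\tilde z^k,z^{k+1})$ tend to zero. By Proposition 1(iii), so do $\tilde z^k-z^k$ and $\tilde z^k-z^{k+1}$. Then $v^k=\lambda_k[F'(z^k)-F'(z^{k+1})]\to0$, by Proposition 1(i) and the bound on $\lambda_k$.

In Algorithm I, $\delta_k\to0$ gives $z^{k+1}-z^k\to0$, by Proposition 1(iii). The sequences $\{z^k\}$ and $\{\hat z^k\}$ are bounded. Hence Lemma 2, (3) and Proposition 1(i) provide a constant $C$ with

$$\|e^k\|\le\langle F'(\hat z^k)-F'(z^k),\hat z^k-z^k\rangle\le C\min\{1,\|\tilde z^k-z^k\|\}. \tag{10}$$

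If $w\in S\cup H_k$, the first term of (7) is nonnegative, and therefore

$$D_F(w,\tilde z^k)\le D_F(w,z^k)+C\|w-z^k\|.$$

With a fixed $w\in S$, this shows that $\{\tilde z^k\}$ is bounded, by Proposition 1(ii). With $w=z^{k+1}$, it shows that $D_F(z^{k+1},\tilde z^k)\to0$, so that $z^{k+1}-\tilde z^k\to0$ by Proposition 1(iii). Consequently $\tilde z^k-z^k\to0$, and $e^k\to0$ by (10). Finally, $v^k=\lambda_k[F'(z^k)-F'(\tilde z^k)+e^k]\to0$, by Proposition 1(i).

*Step 3: proof of (i).* Let a subsequence of $\{z^k\}$ converge weakly to $\bar z=(\bar x,\bar y)$. By Step 2, the corresponding subsequence of $\{\tilde z^k\}$ has the same weak limit. As $K^*$ is closed and convex, $\bar y\in K^*$.

Fix $w=(x,y)\in B_0\times K^*$. The right hand side of (6) tends to zero, because $v^k\to0$ and $\{\tilde z^k\}$ is bounded. The left hand side is a convex continuous function of $\tilde z^k$, hence weakly lower semicontinuous. It follows that $L(\bar x,y)\le L(x,\bar y)$. Thus $\bar z\in S$, and $\bar z$ is optimal by Proposition 3.

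*Step 4: proof of (ii).* We check first that $F'$ is weakly sequentially continuous. For $f'$ this follows from H5. In case (b), the $j$-th component of $h'$ is the identity. In case (a), it acts on each coordinate by $t\mapsto|t|^{r_j-1}\operatorname{sgn}t$ and preserves boundedness. This suffices, since in these sequence spaces a bounded sequence converges weakly exactly when it converges coordinatewise.

Let $a$ and $b$ be weak accumulation points of $\{z^k\}$. Both lie in $S$ by Step 3. By Step 1, the sequence

$$D_F(a,z^k)-D_F(b,z^k)=F(a)-F(b)-\langle F'(z^k),a-b\rangle$$

converges. Its limits along the two subsequences coincide, so $\langle F'(a)-F'(b),a-b\rangle=0$. By (3) and Proposition 1(iii), $a=b$. A bounded sequence in a reflexive space with only one weak accumulation point converges weakly to it. □

**Remark.** Condition H4 was used only to give meaning to $(f')^{-1}$ in Algorithm II. Like Theorem 6 of [9], Theorem 2 concerns a sequence that the algorithm has generated. Existence of the iterates, robustness of the error criteria and convergence rates are separate results of [9], which we neither use nor reprove.

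We close by comparing the two proofs. Inequality (6) replaces the saddle-point operator, its maximal monotonicity [14] and the embeddings of the two algorithms into abstract proximal schemes (Propositions 5, 8 and 9 of [9]). The two convergence theorems imported from [8] are replaced by Lemma 2 and the proof of Theorem 2, where a single inequality, (9), serves both methods. The two-sided bound in Proposition 2 replaces the subdifferential formula for the distance function and the continuity of the metric projection (Propositions 1 and 2 and Corollary 1 of [9]). Finally, total convexity of powers of the norm [2] need not be invoked, because Proposition 1(iii) obtains what is required from one application of Fenchel's inequality.
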